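# KSD Aggregated Tests: the Exact Price of a Bandwidth Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an aggregated Kernel Stein Discrepancy (KSD) test can lose when the best bandwidth is missing from its collection. For the Gaussian kernel on $\mathbb R^d$ and a geometric grid of ratio $r$, the worst-case factor lost in sample size is $e^{\kappa(r)d}$, with an explicit exponent. For the dyadic grid, this is about $1.19^d$. The lower bound concerns the actual power of KSDAgg, with either bootstrap, and the model is a mixture of two Gaussians. With three Gaussians, one bandwidth can succeed with $O(1)$ samples while dyadic KSDAgg still fails with $e^{\Omega(\sqrt d)}$. In contrast, for the inverse multiquadric (IMQ) kernel, the dyadic grid loses only an absolute constant, for every model, alternative and dimension. We then construct a test with non-asymptotic level which aggregates all positive bandwidths without splitting the data. It needs order $n\log n$ samples, where $n$ is the sample size that guarantees power at the best bandwidth, and no test does better.

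## 1 Introduction

The power of a goodness-of-fit test based on the KSD (Chwialkowski et al., 2016; Liu et al., 2016) depends heavily on the kernel bandwidth. The test KSDAgg of Schrab, Guedj and Gretton (2022), hereafter SGG, combines the single tests over a finite collection of bandwidths, typically a dyadic grid. Its guarantee matches that of the best bandwidth in the collection, up to a logarithmic factor.

In this work, we compare KSDAgg with the best bandwidth overall. SGG raise three points about this comparison.

- In their experiments, ten IMQ bandwidths perform as well as much finer grids (Appendix B).
- They suggest that KSDAgg might fail if a good bandwidth lies between two poor ones, but do not construct such a setting (Appendix H).
- They leave open the aggregation of an uncountable collection without data splitting (Appendix G).

We address all three, with no smoothness assumption on the alternative and with explicit dependence on the dimension.

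**Related work.** Geometric grids give nearly minimax rates over Sobolev balls in two-sample and independence testing (Fromont et al., 2013; Albert et al., 2022; Schrab et al., 2023). Grids are also used to make spectrally regularised tests adaptive (Hagrass et al., 2024; Hagrass and Sriperumbudur, 2026). Li and Yuan (2024) maximise a studentised Gaussian statistic over a range of bandwidths, in an asymptotic regime. In these works, adaptivity costs an iterated logarithm, and the effect of the grid is absorbed in constants which may depend on $d$.

Sriperumbudur et al. (2009) study unnormalised suprema of the Maximum Mean Discrepancy over families of bounded kernels. The closest result on uncountable collections is MMD-FUSE (Biggs et al., 2023). Its power guarantee requires bounded kernels and involves a Kullback–Leibler penalty, which is infinite for a single bandwidth under a continuous prior. Ramdas et al. (2015) and Yan and Zhang (2023) study the effect of the bandwidth on power in particular high-dimensional two-sample problems. We know of no earlier sharp bound on the loss caused by a bandwidth grid.

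**Contributions.** We bound the loss of a grid for all models and alternatives (Theorem 3.2). The bound is dimension-free for the IMQ kernel and exponential in $d$ for the Gaussian kernel. We construct examples in which the power of KSDAgg exhibits exactly this exponent (Theorem 3.3). We give a test which competes with all bandwidths at once (Theorem 3.4). Finally, we prove a matching lower bound over all tests, which determines the price of an unknown bandwidth up to constants (Theorem 3.5).

## 2 Notation

We test $\mathcal H_0:q=p$ from i.i.d. samples $X_1,\dots,X_N\sim q$ in $\mathbb R^d$. The model $p$ has score $s=\nabla\log p$, and the target error probabilities are $\alpha$ and $\beta$. Our standing assumptions are listed in Appendix A.

With $t=|x-y|^2$, the kernels are $k_\lambda(x,y)=\phi_\lambda(t)$, where
$$\phi_\lambda(t)=e^{-t/\lambda^2}\quad\text{(Gaussian)},\qquad \phi_\lambda(t)=(1+t/\lambda^2)^{-\gamma},\ \ \gamma\in(0,1)\quad\text{(IMQ)}.$$
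The Stein kernel is
$$h_\lambda(x,y)=s(x)^\top s(y)\,k_\lambda+s(y)^\top\nabla_xk_\lambda+s(x)^\top\nabla_yk_\lambda+\sum_{i=1}^d\partial_{x_i}\partial_{y_i}k_\lambda.\tag{1}$$
We set
$$\mathrm{KSD}^2_\lambda=\mathbb E_{q,q}h_\lambda,\qquad C_\lambda=\max\{\mathbb E_{p,p}h_\lambda^2,\ \mathbb E_{q,q}h_\lambda^2\},$$
and, for a set $\Lambda$ of bandwidths,
$$n_\lambda=\frac{\sqrt{C_\lambda}}{\mathrm{KSD}^2_\lambda}\in[1,\infty],\qquad n_\Lambda=\inf_{\lambda\in\Lambda}n_\lambda.$$

The power analysis of SGG compares $\mathrm{KSD}_\lambda^2$ with $(\mathbb E_{q,q}h_\lambda^2)^{1/2}/N$. The benchmark $n_\lambda$ is the sample size at which these quantities balance, except that it also includes the moment under $p$. That moment cannot be omitted. Indeed, let $q$ be the standard exponential density and $p_R(x)\propto\exp(-x-R\min(x,0)^2)$. Then $\mathrm{KSD}^2_\lambda=1$ and $\mathbb E_{q,q}h_\lambda^2$ does not depend on $R$, yet $p_R\to q$ in total variation as $R\to\infty$.

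Rescaling the space and the bandwidths by a common factor changes neither $n_\lambda$ nor the tests below. We write $c,C$ for positive constants which may change from line to line.

## 3 Construction of tests and bounds

### 3.1 Single and aggregated tests

Let $K_\lambda=\sum_{i<j}h_\lambda(X_i,X_j)$. A *parametric* bootstrap replicate is this statistic computed on $N$ new samples from $p$. A *wild* bootstrap replicate is $\sum_{i<j}\epsilon_i\epsilon_jh_\lambda(X_i,X_j)$, with i.i.d. uniform signs $\epsilon_i$.

Let $\widehat q^{\,\lambda}_{1-u}$ be the $\lceil(B_1+1)(1-u)\rceil$-th smallest value among $K_\lambda$ and $B_1$ replicates. The single test rejects when $K_\lambda>\widehat q^{\,\lambda}_{1-\alpha}$.

KSDAgg, with a finite collection $\Lambda$ and uniform weights, uses $B_2$ further replicates $\widetilde K^b_\lambda$. Let $\widehat P_u$ be the fraction of indices $b\le B_2$ for which $\widetilde K_\lambda^b>\widehat q^{\,\lambda}_{1-u/|\Lambda|}$ for some $\lambda\in\Lambda$. The largest $u\in(0,|\Lambda|)$ with $\widehat P_u\le\alpha$ is sought by $B_3$ bisection steps, and $u_\alpha$ is the final lower endpoint. The test $\Delta^\Lambda_\alpha$ rejects when $K_\lambda>\widehat q^{\,\lambda}_{1-u_\alpha/|\Lambda|}$ for some $\lambda\in\Lambda$. General weights replace $1/|\Lambda|$ by $w_\lambda$.

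We first record a version of Theorems 3.1 and 3.3 of SGG in terms of $n_\lambda$.

**Proposition 3.1.** *There is a constant $C$, depending only on $\alpha$ and $\beta$, such that the type II error is at most $\beta$ in each of the following cases.*

*(i) The single test is used with either bootstrap, $B_1\ge2/\alpha$ and $N\ge Cn_\lambda$.*

*(ii) KSDAgg is used with uniform weights, $\min\{B_1,2^{B_3}\}\ge32|\Lambda|/(\alpha\beta)$, and*
$$N\ge C\log(2|\Lambda|)\,n_\Lambda\ \ \text{(wild)}\qquad\text{or}\qquad N\ge C|\Lambda|^{1/2}\,n_\Lambda\ \ \text{(parametric)}.$$

The proof uses standard arguments and is given in Appendix B.2.

### 3.2 Bandwidth grids

For $r>1$, define
$$\kappa(r)=\frac12\max_{0\le\theta\le1}\Big\{\Big(1-\frac\theta2\Big)\log\big(1+\theta(r^2-1)\big)-\theta\log r\Big\}.\tag{2}$$
Taking $\theta=1/2$ gives $\kappa(r)\ge\frac18\log r$, and clearly $\kappa(r)\le\log r$. Numerically, $\kappa(2)\approx0.1768$.

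**Theorem 3.2.** *Let $a>0$, $r>1$ and $\lambda\in[a,ra]$. For every $d$, $p$ and $q$,*
$$n_a\le40\,r^{2+2\gamma}\,n_\lambda\qquad\text{for the IMQ kernel},$$
$$\min\{n_a,n_{ra}\}\le40\,r^2\,e^{\kappa(r)d}\,n_\lambda\qquad\text{for the Gaussian kernel}.$$

Theorem 3.2 is proved in Appendix B.3. The main obstacle, noted by SGG, is that the bandwidth cannot be factored out of $\mathbb E h_\lambda^2$. A priori, the four terms of (1) could nearly cancel at one bandwidth and not at its neighbours. Lemma B.2 rules this out, with absolute constants, for any score and any distribution.

For the IMQ kernel, refining a dyadic grid therefore improves $n_\Lambda$ by at most a constant factor. This supports the empirical observation of SGG. It also gives a reason to prefer the IMQ kernel which is separate from its control of weak convergence (Gorham and Mackey, 2017).

### 3.3 Settings in which the Gaussian grid fails

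**Theorem 3.3.** *Consider the Gaussian kernel with $d\ge2$. Let $\Lambda$ be any finite collection containing no point of $(a,ra)$. Run KSDAgg with any weights, either bootstrap, and $B=B_1+B_2$ replicates. For $\varepsilon\in(0,1)$, put $Q=(C|\Lambda|B^2/\varepsilon)^5$, where $C$ is a sufficiently large absolute constant. Say that KSDAgg fails at $N$ if*
$$\mathbb P_q(\Delta_\alpha^\Lambda=1)\le\mathbb P_p(\Delta_\alpha^\Lambda=1)+\varepsilon.$$

*(i) There are a mixture $p$ of two Gaussians, a density $q$ and $\lambda_*\in(a,ra)$, with $n_{\lambda_*}<\infty$, such that*
$$n_\Lambda\ge\tfrac13e^{\kappa(r)(d-1)}\,n_{\lambda_*},$$
*and KSDAgg fails at every $N$ with $n_{\lambda_*}\le N\le e^{\kappa(r)(d-1)}n_{\lambda_*}/Q$.*

*(ii) There are mixtures $p,q$ of three Gaussians and $\lambda_*\in(a,ra)$ such that $n_{\lambda_*}\le C$, and KSDAgg fails at every $N$ with*
$$Q\le N\le\frac1Q\exp\Big(\frac{r^2-1}{r^2+1}\sqrt{d-1}\Big).$$

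The proof is in Appendix B.5. In both examples, the single test at $\lambda_*$ succeeds with $O(n_{\lambda_*})$ samples. Together with Proposition 3.1 and Theorem 3.2, part (i) shows that the worst-case sample size of KSDAgg is $e^{\kappa(r)d}n_{\lambda_*}$, up to factors polynomial in $r$, $|\Lambda|$ and $B$.

Since $\kappa(r)\asymp\log r$, order $d$ Gaussian bandwidths per octave are necessary and sufficient to keep $n_\Lambda/n_{\lambda_*}$ bounded. In the MNIST dimension $d=784$, the factor $e^{\kappa(2)d}$ exceeds $10^{60}$.

The mechanism is simplest in part (ii). The model has a tight, a medium and a wide component, with scores of increasing size. The alternative moves only the medium one. The fluctuations of the tight component dominate the statistic below $\lambda_*$, and those of the wide component dominate above it. The signal is visible only in a narrow window around $\lambda_*$.

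### 3.4 Uncountable collections

Let $\Lambda\subseteq(0,\infty)$ be arbitrary. Draw $Y_1,\dots,Y_N$ i.i.d. from $p$, and let $H(\lambda)$ be the vector with entries
$$H_{ij}(\lambda)=h_\lambda(X_i,X_j)-h_\lambda(X_i,Y_j)-h_\lambda(Y_i,X_j)+h_\lambda(Y_i,Y_j),\qquad i<j.$$
For $\epsilon\in\{-1,1\}^N$, with the convention $0/0=0$, define
$$T(\epsilon)=\sup_{\lambda\in\Lambda}\frac{\big(\sum_{i<j}\epsilon_i\epsilon_jH_{ij}(\lambda)\big)_+}{|H(\lambda)|}.$$
Draw $B\ge2/\alpha$ independent uniform sign vectors $\epsilon^1,\dots,\epsilon^B$, and reject when
$$1+\#\{b:T(\epsilon^b)\ge T(\mathbf 1)\}\le\alpha(B+1).$$
The paired wild bootstrap is that of Schrab et al. (2023), and the invariant normalisation is in the spirit of Biggs et al. (2023).

**Theorem 3.4.** *For either kernel, this test has level $\alpha$ for every $N\ge2$. Its type II error is at most $\beta$ whenever*
$$N\ge C\,n_\Lambda\log\big(1+\min\{|\Lambda|,N\}\big),$$
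*where $C$ depends only on $\alpha$ and $\beta$.*

The proof is in Appendix B.6. The choice $\Lambda=(0,\infty)$ is allowed. It detects the alternative of Theorem 3.3(ii) with $O(1)$ samples in every dimension.

### 3.5 Minimax price of an unknown bandwidth

Let $I=[\lambda_-,\lambda_+]$ with $\ell=\log_2(\lambda_+/\lambda_-)\ge1$, or let $I=(0,\infty)$ with $\ell=\infty$. Define $N^*(n,I)$ as the smallest $N$ with the following property: for every model $p$, some level-$\alpha$ test has power at least $1-\beta$ against every $q$ with $n_I\le n$. The test may be randomised and may use full knowledge of $p$, $n$ and $I$.

**Theorem 3.5.** *Let $d\ge2$ and $n\ge n_0$. Then*
$$N^*(n,I)\asymp\begin{cases}n\log\big(1+\min\{n,\ d\,\ell\}\big)&\text{for the Gaussian kernel},\\ n\log\big(1+\min\{n,\ \ell\}\big)&\text{for the IMQ kernel}.\end{cases}$$
*The threshold $n_0$ and the implied constants depend only on $\alpha$, $\beta$ and $\gamma$.*

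The proof is in Appendix B.7. On the whole half-line, the price is $\log n$, and Theorem 3.4 attains it without knowing $n$. On a single octave of Gaussian bandwidths, the exponential loss of the dyadic grid can be reduced to $\log\min\{n,d\}$, and no further.

The proof also gives the lower bound $cn\log(1+|\Lambda|)$ for a dyadic collection with $|\Lambda|\le n$. The logarithmic price of aggregation in Proposition 3.1 is therefore unavoidable for any test.

## 4 Implementation and limitations

Our results suggest a dyadic grid for the IMQ kernel and, for worst-case protection, a grid of ratio $2^{1/d}$ for the Gaussian kernel. We report no experiments.

The test of Section 3.4 needs $N$ model samples, compared with $(B_1+B_2)N$ for the parametric bootstrap. For infinite $\Lambda$, it requires one-dimensional global maximisations, whose computational cost we do not analyse.

Theorem 3.3 concerns deterministic collections, as does the theory of SGG. Its models are adversarial, with components that are very thin in one direction. We do not know whether the order $\sqrt d$ in part (ii) is optimal when $n_{\lambda_*}$ is bounded. Finally, our benchmark $n_\lambda$ is a sufficient sample size for the single test, and it need not be necessary for every pair $(p,q)$.

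# Supplementary material

## A Assumptions

- The model $p$ is a positive, continuously differentiable density on $\mathbb R^d$.
- The score satisfies $\mathbb E_p|s|^2<\infty$ and $\mathbb E_q|s|^2<\infty$.
- The error probabilities satisfy $\alpha,\beta>0$ and $\alpha+\beta<1$.

Our kernels have bounded derivatives, so $C_\lambda<\infty$. If $g$ and $\nabla g$ are bounded, then $pg$ and its gradient are integrable, so $\int\nabla(pg)=0$. This gives the Stein identity $\mathbb E_ph_\lambda(X,\cdot)=0$.

## B Proofs

### B.1 Preliminaries

For i.i.d. variables $W,W'$ and a kernel $F$, write $\|F\|=(\mathbb EF(W,W')^2)^{1/2}$. Write $F\preceq F'$ if $F'-F$ is positive semidefinite (psd). Products of psd kernels are psd, and an integrable psd kernel has nonnegative mean. For square-integrable kernels, we deduce that
$$0\preceq F\preceq F'\ \Longrightarrow\ \|F\|\le\|F'\|,\tag{3}$$
since $(F'-F)(F'+F)$ is psd.

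If $F$ is psd, its integral operator is positive and has norm at most $\|F\|$. For bounded $f$, this gives
$$\mathbb E\big(\mathbb E[F(W,W')f(W')\mid W]\big)^2\le\|F\|\ \mathbb E[F(W,W')f(W)f(W')].\tag{4}$$

For any vector field $v$, let $h[v]$ denote (1) with $v$ in place of $s$. If the base kernel has spectral measure $\varpi$, then
$$h[v](x,y)=\int(v(x)+i\xi)^\top(v(y)-i\xi)\,e^{i\xi^\top(x-y)}\,\varpi(d\xi),\tag{5}$$
so $h[v]$ is psd.

Put $g_z=e^{-zt}$, and let $h^z$ be the associated Stein kernel:
$$h^z[v]=\big(v(x)^\top v(y)+2z\,(v(x)-v(y))^\top(x-y)+2dz-4z^2t\big)\,g_z.\tag{6}$$
The IMQ kernel is a Gamma mixture of the kernels $g_z$, so its Stein kernel is
$$h_\lambda=\frac{\lambda^{2\gamma}}{\Gamma(\gamma)}\int_0^\infty z^{\gamma-1}e^{-z\lambda^2}\,h^z[s]\,dz.\tag{7}$$

A polynomial of degree two in uniform signs has $L^l$ norm at most $l-1$ times its $L^2$ norm, for $l\ge2$ (O'Donnell, 2014, Theorem 9.21). By Markov's inequality, for every unit vector $(c_{ij})_{i<j}$,
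$$\mathbb P\Big(\sum_{i<j}c_{ij}\epsilon_i\epsilon_j\ge el\Big)\le e^{-l}.\tag{8}$$

### B.2 Proof of Proposition 3.1

**Lemma B.1.** *(a) Let $F$ be a psd kernel with mean $S>0$ and $\|F\|\le4nS$. Put $F_{ij}=F(W_i,W_j)$ for i.i.d. $W_1,\dots,W_N$. If $N\ge512n/\beta$, then with probability at least $1-\beta/2$,*
$$\sum_{i<j}F_{ij}\ge\frac{N^2S}8\qquad\text{and}\qquad\frac{\sum_{i<j}F_{ij}}{(\sum_{i<j}F_{ij}^2)^{1/2}}\ge\frac{N\sqrt\beta}{48\,n}.$$

*(b) Consider a Monte Carlo test at nominal level $\alpha'$ with $B\ge2/\alpha'$ replicates. Suppose that, given the data, each replicate is at least the observed statistic with probability at most $\alpha'\beta/8$. Then the test rejects with conditional probability at least $1-\beta/4$.*

*Proof.* (a) By Hoeffding's variance formula and (4), the average of the $F_{ij}$ has variance at most
$$\frac{4S\|F\|}N+\frac{4\|F\|^2}{N^2}\le\frac{32nS^2}N.$$
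By Chebyshev's inequality, this average is below $S/2$ with probability at most $\beta/4$. By Markov's inequality, $\sum F_{ij}^2>32N^2n^2S^2/\beta$ with probability at most $\beta/4$. Outside these two events, both claims hold.

(b) If the test does not reject, at least $\alpha'B/2$ replicates are at least the observed statistic. Apply Markov's inequality to their number. ∎

Apply part (a) to $F=h_\lambda$ with $n=n_\lambda$. For the wild bootstrap, (8) verifies the hypothesis of part (b) on the resulting event once $N\ge C_\beta n_\lambda\log(2/\alpha')$. A parametric replicate has mean zero and variance at most $N^2C_\lambda$, by the Stein identity. In that case, Chebyshev's inequality verifies the hypothesis once $N\ge C_\beta n_\lambda/\sqrt{\alpha'}$. Under these conditions, the single test at level $\alpha'$ has type II error at most $3\beta/4$. This proves (i).

For (ii), put $u_0=\alpha\beta/8$ and $j=\lceil(B_1+1)(1-u_0/|\Lambda|)\rceil$. If $\widetilde K_\lambda^b>\widehat q^{\,\lambda}_{1-u_0/|\Lambda|}$, then $\widetilde K^b_\lambda$ strictly exceeds at least $j-1$ of the first $B_1$ replicates. The replicates are exchangeable, so this has probability at most
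$$\frac{B_1+2-j}{B_1+1}\le\frac{u_0}{|\Lambda|}+\frac1{B_1+1}.$$
Hence $\mathbb E\widehat P_{u_0}\le2u_0$, and $\widehat P_{u_0}\le\alpha$ with probability at least $1-\beta/4$.

Since $\widehat P_u$ is nondecreasing in $u$, on this event the bisection returns $u_\alpha\ge u_0-|\Lambda|2^{-B_3}\ge u_0/2$. KSDAgg then rejects whenever a single test at level $\alpha'=\alpha\beta/(16|\Lambda|)$ does. As $B_1\ge2/\alpha'$, the single-test bound applies to the best $\lambda\in\Lambda$. ∎

### B.3 Proof of Theorem 3.2

Define the kernels
$$F_\lambda=s(x)^\top s(y)\,\phi_\lambda(t),\qquad G_\lambda=-d\,\phi_\lambda'(t).$$

**Lemma B.2.** *Under any distribution with $\mathbb E|s|^2<\infty$, and for both kernels,*
$$\|G_\lambda\|\le\|h_\lambda\|,\qquad\|F_\lambda\|\le14\|h_\lambda\|,\qquad\|h_\lambda\|\le2\|F_\lambda\|+12\|G_\lambda\|.$$

*Proof.* **Step 1: the first inequality.** For $z,z'>0$ and $\theta=z/(z+z')$, formula (6) gives the identity
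$$h^z[s]\,g_{z'}=\theta^2\,h^{z+z'}[s/\theta]+2d\,\theta(1-\theta)(z+z')\,g_{z+z'}.\tag{9}$$
The first term on the right is psd, so it has nonnegative mean.

For the Gaussian kernel, take $z=z'=\lambda^{-2}$. We get $\mathbb E[h_\lambda g_z]\ge dz\|g_z\|^2$. As $G_\lambda=dz\,g_z$, the Cauchy–Schwarz inequality yields $\|G_\lambda\|\le\|h_\lambda\|$.

For the IMQ kernel, average (9) over independent Gamma variables $z,z'$ with shapes $\gamma,\gamma+1$ and rate $\lambda^2$. With $\tilde k=(1+t/\lambda^2)^{-\gamma-1}$, the left side averages to $h_\lambda\tilde k$. The variable $\theta$ is Beta distributed and independent of $z+z'$, with
$$\mathbb E\,\theta(1-\theta)=\frac\gamma{4\gamma+2},\qquad\mathbb E_{z,z'}\big[(z+z')g_{z+z'}\big]=\frac{2\gamma+1}{\lambda^2}\,\tilde k^2.$$
Thus $\mathbb E[h_\lambda\tilde k]\ge d\gamma\lambda^{-2}\|\tilde k\|^2$. As $G_\lambda=d\gamma\lambda^{-2}\tilde k$, we conclude as before.

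**Step 2: the last term of (1).** This term equals $D_\lambda=2G_\lambda-4t\phi_\lambda''(t)$. We claim that $\|D_\lambda\|\le6\|G_\lambda\|$.

For the IMQ kernel, this follows from $0\le t\phi_\lambda''\le(\gamma+1)|\phi_\lambda'|\le2G_\lambda$.

For the Gaussian kernel, the Fourier transform of $z^{d/2}g_z$ is $\pi^{d/2}e^{-|\xi|^2/(4z)}$, which increases with $z$. Hence
$$g_{z'}\preceq(z/z')^{d/2}g_z\qquad\text{for }z'\le z.\tag{10}$$
Take $z=\lambda^{-2}$. Using $t^2\le(2d/(ez))^2e^{zt/d}$, then (10) and $(1-1/(2d))^{-d/2}\le\sqrt2$, we obtain
$$\|t\phi_\lambda''\|^2=z^4\,\mathbb E[t^2g_{2z}]\le\frac{4d^2z^2}{e^2}\,\mathbb Eg_{2z-z/d}\le\frac{4\sqrt2}{e^2}\|G_\lambda\|^2\le\|G_\lambda\|^2.$$
The claim follows.

**Step 3: the remaining inequalities.** Expanding (1) shows that
$$2F_\lambda+2D_\lambda-h_\lambda=h_\lambda[-s]\succeq0,\qquad2h_\lambda+2D_\lambda-F_\lambda=4h_\lambda[s/2]\succeq0.$$
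Both $h_\lambda$ and $F_\lambda$ are psd. Apply (3) and the first two steps. ∎

For $\mu\le\lambda$, we have $|F_\mu|\le|F_\lambda|$ and $0\le G_\mu\le(\lambda/\mu)^2G_\lambda$ pointwise. Applying Lemma B.2 under $p$ and under $q$ gives, for both kernels,
$$\sqrt{C_\mu}\le40\,(\lambda/\mu)^2\sqrt{C_\lambda}\qquad(\mu\le\lambda).\tag{11}$$

For the Gaussian kernel and $\mu\ge\lambda$, (10) gives $k_\mu^2\preceq(\mu/\lambda)^dk_\lambda^2$. Multiply by the psd kernel $(s(x)^\top s(y))^2$, or by $1$, and take means. This shows that $\|F_\mu\|\le(\mu/\lambda)^{d/2}\|F_\lambda\|$ and $\|G_\mu\|\le(\mu/\lambda)^{d/2}\|G_\lambda\|$. Hence
$$\sqrt{C_\mu}\le40\,(\mu/\lambda)^{d/2}\sqrt{C_\lambda}\qquad(\mu\ge\lambda).\tag{12}$$

**IMQ kernel.** By (7), $\lambda^{-2\gamma}\mathrm{KSD}_\lambda^2$ is nonincreasing in $\lambda$. Together with (11), this proves the first bound of the theorem.

**Gaussian kernel.** Rescale so that $a=1$, and write $\lambda^2=1+\theta(r^2-1)$ with $\theta\in[0,1]$. By (5),
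$$\mathrm{KSD}^2_\lambda=\frac{\lambda^d}{(4\pi)^{d/2}}\int e^{-\lambda^2|\xi|^2/4}\,\big|\mathbb E_q\big[(s(X)+i\xi)e^{i\xi^\top X}\big]\big|^2\,d\xi.$$
Hölder's inequality gives
$$\mathrm{KSD}_\lambda^2\le\lambda^dr^{-d\theta}\,(\mathrm{KSD}_1^2)^{1-\theta}(\mathrm{KSD}_r^2)^\theta.$$
Combining this with (11) at $\mu=1$ and (12) at $\mu=r$, we obtain
$$\min\{n_1,n_r\}\le n_1^{1-\theta}n_r^\theta\le40r^2\,\lambda^{d(1-\theta/2)}\,r^{-d\theta/2}\,n_\lambda\le40r^2e^{\kappa(r)d}\,n_\lambda.\qquad∎$$

### B.4 Mixtures of thin Gaussians

All our lower bounds use the following construction. Put $m=d-1$. Fix an integer $M$, positive numbers $\rho_j,v_j$ for $j\le M$, and a smooth function $f:\{1,\dots,M\}\times\mathbb R^m\to[-1,1]$. Let $J$ be uniform on $\{1,\dots,M\}$, and let
$$V\mid J\sim\mathcal N\Big(0,\frac{v_J}{2m}I_m\Big),\qquad Z=f(J,V)+\zeta,\qquad X_R=\Big(RJ+\frac Z{R\sqrt{\rho_J}},\ V\Big),$$
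where $\zeta$ is an independent standard Gaussian.

Let $q_R$ be the law of $X_R$, and let $p_R$ be its law when $f=0$. Then $p_R$ is a mixture of $M$ Gaussians, and so is $q_R$ if $f$ depends only on $J$. The assumptions of Appendix A hold.

Primes denote an independent copy, and we abbreviate $f=f(J,V)$ and $f'=f(J',V')$. Define
$$A_\lambda=\mathbf 1\{J=J'\}\,\rho_J\,\phi_\lambda(|V-V'|^2),\qquad\nu_\lambda=\|A_\lambda\|,\qquad S_\lambda=\mathbb E[A_\lambda ff'],\qquad\bar n_\lambda=\frac{\nu_\lambda}{S_\lambda}.$$
The kernel $A_\lambda$ is psd, and $S_\lambda>0$ in all our applications.

Write $\mathbb E_j$ for expectation given $J=J'=j$. Under $\mathbb E_j$, the variable $|V-V'|^2$ is distributed as $v_j\chi^2_m/m$. Therefore
$$e^{-zv_j}\le\mathbb E_je^{-z|V-V'|^2}=(1+2zv_j/m)^{-m/2}\le e^{-zv_j+z^2v_j^2/m}.\tag{13}$$

**Lemma B.3.** *For the model $p_R$ and fixed $\lambda$, we have $R^{-2}h_\lambda(X_R,X_R')\to A_\lambda ZZ'$ in $L^2$ as $R\to\infty$. Consequently, for the pair $(p_R,q_R)$, the quantity $n_\lambda$ converges to a limit in $[\bar n_\lambda,2\bar n_\lambda]$.*

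*Proof.* Constants here may depend on everything except $R$. The score of $p_R$ is the average of the component scores, weighted by the posterior probabilities of the components. At $X_R$, component $J$ has score $(-R\sqrt{\rho_J}Z,\,-2mV/v_J)$, and every component score has norm at most $CR^3(1+|Z|+|V|)$.

Consider the event $|Z|+|V|\le R$, whose complement has probability at most $Ce^{-cR^2}$. On this event, for large $R$, the density of component $J$ at $X_R$ is at least $cRe^{-CR^2}$. Every other component has density at most $CRe^{-cR^4}$ there. It follows that
$$s(X_R)/R\to(-\sqrt{\rho_J}Z,\ 0)\quad\text{in }L^2.$$
Also, $k_\lambda(X_R,X_R')\to\mathbf 1\{J=J'\}\phi_\lambda(|V-V'|^2)$ almost surely. Since $k_\lambda$ and its derivatives are bounded, the first claim follows from (1).

The limit has mean $S_\lambda$ and second moment $\mathbb E[A_\lambda^2(1+f^2)(1+f'^2)]\in[\nu_\lambda^2,4\nu_\lambda^2]$. Under the null, its second moment is $\nu_\lambda^2$. This gives the second claim. ∎

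The next lemma turns a large value of $\bar n_\mu$ into a failure of the test. Put
$$\chi_\mu=\mathbb EA_\mu^4/\nu_\mu^4,\qquad\tau_\mu^2=\mathbb E[A_\mu^2f^2]/\nu_\mu^2.$$

**Lemma B.4.** *There is an absolute constant $C$ such that, for fixed $N\ge2$, any weights and either bootstrap,*
$$\limsup_{R\to\infty}\big|\mathbb P_{q_R}(\Delta^\Lambda_\alpha=1)-\mathbb P_{p_R}(\Delta^\Lambda_\alpha=1)\big|\le CB^2\sum_{\mu\in\Lambda}\Big\{\frac{\chi_\mu}N+\Big(\frac N{\bar n_\mu}+\tau_\mu^2\Big)^{1/5}\Big\}.$$

*Proof.* KSDAgg only compares statistics that have the same bandwidth. Its output is therefore determined by the orderings, one for each $\mu\in\Lambda$, of the observed statistic and its $B$ replicates. Couple the two hypotheses by using the same variables $(J_i,V_i,\zeta_i)$ and the same bootstrap randomness. We show that the orderings agree with high probability.

Fix $\mu$ and drop it from the notation. By Lemma B.3, the statistics divided by $R^2$ converge in probability. Denote the limits by $U^b(f)$ under the alternative and $U^b(0)$ under the null, for $0\le b\le B$, where $U^0(f)=\sum_{i<j}A_{ij}Z_iZ_j$ corresponds to the observed statistic. Put $\varrho=N/\bar n+\tau^2$. We may assume that $\varrho\le1$.

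**Step 1: the alternative moves each statistic by little.** The difference $U^0(f)-U^0(0)$ is the sum over pairs of the kernel $g=A(ff'+f\zeta'+\zeta f')$. We have $\mathbb Eg=S$ and $\mathbb Eg^2\le3\tau^2\nu^2$. The conditional mean of $g$ given its first argument is $(f+\zeta)\,\mathbb E[Af'\mid J,V]$, whose second moment is at most $2\nu S$ by (4). Hence
$$\mathbb E\big(U^0(f)-U^0(0)\big)^2\le\tfrac14N^4S^2+2N^3\nu S+\tfrac32N^2\tau^2\nu^2\le3\varrho N^2\nu^2.$$
The same bound holds for $b\ge1$. For the wild bootstrap, the summands are orthogonal. For the parametric bootstrap, the difference is zero.

**Step 2: the null statistics are separated.** Let $b\ne b'$, and condition on everything except the Gaussian variables $\zeta$. Then $P=U^b(0)-U^{b'}(0)$ is a Gaussian polynomial of degree two.

For the wild bootstrap, its conditional second moment is $\sum_{i<j}2(1-\sigma_i\sigma_j)A_{ij}^2$. Here $\sigma_i=\epsilon_i^b\epsilon_i^{b'}$, with $\epsilon^0=\mathbf 1$, are i.i.d. uniform signs. For the parametric bootstrap, the conditional second moment is a sum of two independent copies of $\sum_{i<j}A_{ij}^2$.

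In both cases, after division by $\binom N2$, this quantity has mean $2\nu^2$ and variance at most $16\,\mathbb EA^4/N$. The conditional second moment is thus at least $N^2\nu^2/4$, except with probability at most $16\chi/N$.

The inequality of Carbery and Wright (2001) states that every nonzero Gaussian polynomial $P$ of degree at most two satisfies $\mathbb P(|P|\le\eta\sqrt{\mathbb EP^2})\le C\sqrt\eta$, with $C$ absolute. We deduce that, for all $\eta>0$,
$$\mathbb P\big(|U^b(0)-U^{b'}(0)|\le\eta N\nu\big)\le16\chi/N+C\sqrt\eta.$$

**Step 3: the orderings agree.** Take $\eta=\varrho^{2/5}$. Outside an event of probability at most $CB^2(\chi/N+\varrho^{1/5})$, all null gaps exceed $\eta N\nu$, and every statistic moves by at most $\eta N\nu/2$. The limiting orderings under the two hypotheses are then strict and equal. By convergence in probability, the probability that this holds while the orderings at finite $R$ differ tends to zero. A union bound over $\mu\in\Lambda$ completes the proof. ∎

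### B.5 Proof of Theorem 3.3

**Part (i).** Let $\theta$ attain the maximum in (2). The objective vanishes at both endpoints and $\kappa(r)>0$, so $0<\theta<1$. Put $a'=ra$, and rescale so that
$$(1-\theta)a^2+\theta a'^2=1.$$
Take $\lambda_*=1\in(a,a')$, and define
$$u=\frac{\frac12\log a'-\log a}{a'^2-a^2}>0,\qquad\Phi(\mu)=u(\mu^2-1)-\log\mu+\tfrac12(\log\mu)_+.$$
The choice of $u$ ensures that $\Phi(a)=\Phi(a')$. This common value equals
$$(1-\theta)\Phi(a)+\theta\Phi(a')=-(1-\theta)\log a-\tfrac\theta2\log a'=\kappa(r).$$
Since $\Phi$ is convex in $\log\mu$, we have $\Phi\ge\kappa(r)$ outside $(a,a')$, and in particular on $\Lambda$.

Use the construction of Appendix B.4 with $M=2$ and
$$v_1=1/L,\qquad v_2=2mL^2,\qquad\rho_1=1,\qquad\rho_2^2=(8L^2)^{m/2}.$$
Take $f(J,V)=\delta\,\mathbf 1\{J=2\}\cos(\omega V^{(1)})$, where $V^{(1)}$ is the first coordinate of $V$, $\omega^2=4um$ and $\delta\in(0,1]$. By (13),
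$$4\nu_\mu^2\to1+\mu^m\qquad\text{as }L\to\infty.$$

Given $J=J'=2$, the vectors $V-V'$ and $V+V'$ are independent with law $\mathcal N(0,2L^2I_m)$. The product formula for cosines then gives
$$S_\mu=\frac{\delta^2\rho_2}8\Big(1+\frac{4L^2}{\mu^2}\Big)^{-m/2}\Big\{\exp\Big(-\frac{\omega^2L^2\mu^2}{\mu^2+4L^2}\Big)+e^{-\omega^2L^2}\Big\}.$$
Thus $\bar n_\mu/\bar n_1$ does not depend on $\delta$, and as $L\to\infty$,
$$\frac{\bar n_\mu}{\bar n_1}\to\sqrt{\frac{1+\mu^m}2}\ \mu^{-m}e^{um(\mu^2-1)}\ge\frac{e^{m\Phi(\mu)}}{\sqrt2}.$$

We now choose the parameters in order.

1. Fix $L$ such that $\bar n_\mu\ge0.7\,e^{\kappa(r)m}\bar n_1$ for all $\mu\in\Lambda$.
2. Fix $\delta$ so small that $\delta^2\le1/Q$ and $\bar n_1\ge2Q\max_{\mu\in\Lambda}\chi_\mu$. This is possible because $\bar n_1\propto\delta^{-2}$, while $\chi_\mu$ does not depend on $\delta$.
3. Take $R$ large. Lemma B.3 gives $n_1\in[\bar n_1/2,3\bar n_1]$ and $n_\Lambda\ge\frac13e^{\kappa(r)m}n_1$.

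Every $N$ in the stated range then lies in $[\bar n_1/2,\ 3e^{\kappa(r)m}\bar n_1/Q]$, an interval which does not depend on $R$. For the finitely many integers $N$ in this interval, and all $\mu\in\Lambda$,
$$\chi_\mu/N\le1/Q,\qquad N/\bar n_\mu\le5/Q,\qquad\tau_\mu^2\le\delta^2\le1/Q.$$
The bound of Lemma B.4 is at most $C'|\Lambda|B^2Q^{-1/5}$, with $C'$ absolute. This is below $\varepsilon$ when the constant in $Q$ is large enough. Increasing $R$ if necessary proves (i).

**Part (ii).** Put $\eta=(r^2-1)/(r^2+1)$. Rescale so that the gap $(a,ra)$ corresponds to $z=\mu^{-2}\in(1-\eta,1+\eta)$, and take $\lambda_*=1$. Use $M=3$, $f=\mathbf 1\{J=2\}$ and
$$v_1=\min_{\mu\in\Lambda\cup\{1\}}\mu^2,\qquad v_2=\sqrt m,\qquad v_3=2\sqrt m,\qquad\rho_j=e^{(j-1)\sqrt m}.$$

For $\mu\in\Lambda\cup\{1\}$, consider the $L^1$, $L^2$ and $L^4$ norms of $A_\mu\mathbf 1\{J=j\}$. By (13), the following statements hold with absolute constants.

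- For $j=1$, all three norms are of order one.
- For $j\in\{2,3\}$ and $z\le2$, all three are of order $e^{(j-1)(1-z)\sqrt m}$.
- All the norms are nonincreasing in $z$.

Hence the $L^2$ and $L^4$ norms of $A_\mu$ are both of order one when $z\ge1$, and both of order $e^{2(1-z)\sqrt m}$ when $z\le1$. In particular, $\chi_\mu\le C$.

Here $S_\mu$ is the $L^1$ norm of $A_\mu\mathbf 1\{J=2\}$, and $\tau_\mu\nu_\mu$ is its $L^2$ norm. It follows that $\bar n_1\le C$. For $\mu\in\Lambda$, we have $|z-1|\ge\eta$, so
$$1/\bar n_\mu\le\tau_\mu\le Ce^{-\eta\sqrt m}.$$
For $Q\le N\le e^{\eta\sqrt m}/Q$, each of $\chi_\mu/N$, $N/\bar n_\mu$ and $\tau_\mu^2$ is therefore at most an absolute constant times $1/Q$. Lemmas B.3 and B.4 conclude the proof as in part (i). ∎

### B.6 Proof of Theorem 3.4

**Level.** Swapping $X_i$ and $Y_i$ whenever $\epsilon_i=-1$ multiplies $H_{ij}(\lambda)$ by $\epsilon_i\epsilon_j$ and preserves $|H(\lambda)|$. Under the null, it also preserves the law of the samples. Hence $T(\mathbf 1),T(\epsilon^1),\dots,T(\epsilon^B)$ are exchangeable, and the test has level $\alpha$ (see Hemerik and Goeman, 2018).

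**Size of the continuum.** The next lemma is a Crofton-type argument (see Edelman and Kostlan, 1995). Controlling a supremum through the length of a curve on the sphere goes back to Hotelling (1939).

**Lemma B.5.** *Let $N_2=\binom N2$. For any samples, the set $\{H(\lambda)/|H(\lambda)|:\lambda\in\Lambda,\ H(\lambda)\ne0\}$ contains an $N_2^{-1/2}$-net of itself with at most $14N^3$ points.*

*Proof.* We use two classical forms of Descartes' rule (Pólya and Szegő, 1976, Part V, Chapter 1).

- A nonzero function $\sum_{l=1}^LP_l(z)e^{-zt_l}$, with real polynomials $P_l$ of degree at most two, has at most $3L-1$ real zeros.
- The Laplace transform of a nonzero continuous function on $(0,\infty)$ has no more zeros in its open half-line of absolute convergence than the function has sign changes.

Fix $g\in\mathbb R^{N_2}$. For the Gaussian kernel, (6) shows that $\langle g,H(\lambda)\rangle$ has the first form in $z=\lambda^{-2}$, with $L\le4N_2$. For the IMQ kernel, (7) shows that it is a positive multiple of the Laplace transform, at $\lambda^2$, of $z^{\gamma-1}$ times such a function. In both cases, $\lambda\mapsto\langle g,H(\lambda)\rangle$ changes sign at most $12N_2$ times.

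Suppose that the unit vectors at $\lambda_0<\dots<\lambda_k$ are pairwise at distance at least $N_2^{-1/2}$. For a standard Gaussian $g$, the inner products of $g$ with two unit vectors have opposite signs with probability equal to their angle divided by $\pi$. This angle is at least their distance. Taking the expected number of sign changes gives
$$k\,N_2^{-1/2}/\pi\le12N_2.$$
A maximal separated set is a net, and it has at most $1+12\pi N_2^{3/2}\le14N^3$ points. ∎

**Power.** The vector $(\epsilon_i\epsilon_j)_{i<j}$ has norm $N_2^{1/2}$. Replacing the supremum in $T(\epsilon)$ by a maximum over the net therefore lowers it by at most one. Put
$$l=\log\frac{8\min\{|\Lambda|,14N^3\}}{\alpha\beta}.$$
By (8) and a union bound, for any samples,
$$\mathbb P_\epsilon\big(T(\epsilon)\ge1+el\big)\le\alpha\beta/8.$$

Choose $\lambda\in\Lambda$ with $n_\lambda\le2n_\Lambda$. The entries $H_{ij}(\lambda)$ are values of a psd kernel on the pairs $(X_i,Y_i)$, whose mean is $\mathrm{KSD}_\lambda^2$ by the Stein identity. Since $h_\lambda^2$ is psd, we have $2\mathbb E_{p,q}h_\lambda^2\le\mathbb E_{p,p}h_\lambda^2+\mathbb E_{q,q}h_\lambda^2$. The paired kernel thus has norm at most $4\sqrt{C_\lambda}$.

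By Lemma B.1(a), $T(\mathbf 1)\ge N\sqrt\beta/(48n_\lambda)$ with probability at least $1-\beta/2$. Under the condition of the theorem, this lower bound exceeds $1+el$. Lemma B.1(b) completes the proof. ∎

### B.7 Proof of Theorem 3.5

**Upper bound.** Theorem 3.4 with $\Lambda=I$ gives $N^*\le Cn\log(1+n)$. If $\ell<\infty$, cover $I$ by a geometric grid $\Lambda$, of ratio $2^{1/d}$ for the Gaussian kernel and of ratio $2$ for the IMQ kernel. These grids have at most $d\ell+2$ and $\ell+2$ points, respectively. Theorem 3.2 gives $n_\Lambda\le640\,n_I$, and Theorem 3.4 applied to $\Lambda$ gives the other term of the minimum.

**Lower bound: reduction.** Suppose that the construction of Appendix B.4, with $M$ components, admits bandwidths $\lambda_1,\dots,\lambda_M\in I$ such that
$$\sum_{j=1}^M\rho_j^2\,\mathbb E_j\phi_{\lambda_i}^2\le C_0^2\big(\rho_i\,\mathbb E_i\phi_{\lambda_i}\big)^2\qquad\text{for all }i\le M,\tag{14}$$
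where $\phi_{\lambda_i}$ is evaluated at $|V-V'|^2$. Suppose also that $\delta^2:=3C_0M/n\le1$.

Let the $i$-th alternative have $f=\delta\,\mathbf 1\{J=i\}$. By (14), it satisfies $\bar n_{\lambda_i}\le C_0M/\delta^2=n/3$. By Lemma B.3, all $M$ alternatives satisfy $n_I\le n$ when $R$ is large.

We apply the second moment method (Ingster and Suslina, 2003), revealing the variables $(J,V,Z)$ of every sample to the test. Let $\mathcal L_i$ be the likelihood ratio of the $i$-th alternative for $N$ samples. Different alternatives modify different components, so under the null $\mathbb E\mathcal L_i\mathcal L_j=1$ for $i\ne j$. Moreover,
$$\mathbb E\mathcal L_i^2=\Big(1+\frac{e^{\delta^2}-1}M\Big)^N\le e^{6C_0N/n}.$$
A test with level $\alpha$ and power $1-\beta$ against all $M$ alternatives must satisfy
$$4(1-\alpha-\beta)^2\le\mathbb E\Big(\frac1M\sum_{i=1}^M\mathcal L_i-1\Big)^2\le\frac{e^{6C_0N/n}-1}M.$$
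Therefore
$$N^*(n,I)\ge\frac n{6C_0}\log\big(1+4(1-\alpha-\beta)^2M\big).\tag{15}$$
It remains to construct designs satisfying (14).

**One bandwidth per octave.** Consider either kernel, and let $M\le\ell$. Choose $\lambda_j=2^j\lambda_0\in I$ for $j\le M$. Put $\sigma=\gamma/4$ for the IMQ kernel and $\sigma=1/4$ for the Gaussian kernel. Take
$$v_j=\lambda_j^2,\qquad\rho_j^2=2^{\sigma j}.$$
Jensen's inequality gives $\mathbb E_i\phi_{\lambda_i}\ge1/e$. For both kernels, $\phi_\lambda(t)^2\le\min\{1,(t/\lambda^2)^{-\sigma}\}$. By convexity, $\mathbb E(\chi_m^2/m)^{-\sigma}\le\mathbb E(\chi_1^2)^{-\sigma}\le2$. Hence
$$\rho_j^2\,\mathbb E_j\phi_{\lambda_i}^2\le2^{\sigma j}\min\{1,\ 2\cdot4^{-\sigma(j-i)}\}\le2\rho_i^2\,2^{-\sigma|j-i|}.$$
Summing over $j$ proves (14), with $C_0$ depending only on $\sigma$.

**Many Gaussian bandwidths in one octave.** Let $M\le m^{1/4}$, and rescale so that $[2^{-1/2},1]\subseteq I$. Take
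$$z_i=\lambda_i^{-2}=2-i/M,\qquad v_j=jM\le\sqrt m,\qquad\rho_j=e^{2v_j-j^2/2}.$$
Then $\rho_je^{-z_iv_j}=e^{i^2/2}e^{-(i-j)^2/2}$. By (13),
$$\rho_i\,\mathbb E_i\phi_{\lambda_i}\ge e^{i^2/2},\qquad\rho_j^2\,\mathbb E_j\phi_{\lambda_i}^2\le e^{16}e^{i^2}e^{-(i-j)^2}.$$
Summing over $j$ proves (14) with an absolute constant.

**Conclusion.** Let $C_0$ be the larger of the two constants, and put $n_0=3C_0$. For the IMQ kernel, apply (15) with $M=\lfloor\min\{n/n_0,\ell\}\rfloor$. For the Gaussian kernel, apply it with
$$M=\big\lfloor\min\{n/n_0,\ \max\{\ell,m^{1/4}\}\}\big\rfloor,$$
and note that $\max\{\ell,m^{1/4}\}^5\ge m\ell\ge d\ell/2$. In both cases, the right side of (15) has the order stated in the theorem. ∎
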